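\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Law}{Law}

\title{Sharp Thresholds for the Well-Posedness of\\ Gaussian Interpolation Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

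\begin{abstract}
A Gaussian interpolation flow carries noise to data along an ordinary differential equation that may be singular at the terminal time. Gao, Huang and Jiao proved well-posedness on the closed time interval for several classes of targets with a Lipschitz score. We replace their hypotheses by conditions on the mass of balls and find the optimal ones. Let $m(r)$ be a lower bound for the mass of balls of radius $r$ centered in the support. If $\int_0\sqrt{\log\log(1/m(r))}\dd r<\infty$, then every trajectory reaches the terminal time with finite length and the flow map is continuous. The bound may deteriorate doubly exponentially at infinity, and the support may be any closed convex set or belong to a large class of nonconvex sets. The time-reversed flow exists and is unique from every point near which the doubling constant $N(r)$ at scale $r$ is regular and satisfies $\int_0\mathrm{d}r/(rN(r))=\infty$. Neither result requires a density, and both integral conditions are sharp in every dimension $d\ge2$. In particular, there is a smooth density with full support for which a trajectory oscillates forever and the flow map has no continuous version.
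\end{abstract}

\section{Introduction}

Flow matching, rectified flows, stochastic interpolants and the probability flows of diffusion models generate a sample by solving an ordinary differential equation (ODE) from a random seed \cite{lipman,liu,albergo,song}. Gao, Huang and Jiao \cite{gif} treat the versions based on Gaussian noise together, under the name Gaussian interpolation flows (GIFs). Their main theorem says that the ODE has a unique solution on $[0,1]$ for every seed, and that it transports the source onto the target. It covers three classes of targets, all with full support and a bounded log-Hessian. For a fourth class, with bounded support, they prove well-posedness up to any time smaller than $1$.

Later work weakens the hypotheses at one of two prices. Lipschitz estimates for the flow map now reach H\"older perturbations of strongly log-concave measures \cite{brigati,steph}, but they still need a continuous density on a convex set. For rougher targets the conclusions hold for almost every seed \cite{wan,pierret}, apart from the case of finitely many atoms \cite{biccari}. An almost everywhere statement does not say whether a given seed has an output, whether nearby seeds have nearby outputs, or whether a given data point has exactly one code.

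This paper determines how much mass in small balls is needed for these pointwise properties. Very little is needed. Among targets with full support, a lower bound
\[
\nu(B(y,r))\ge \exp\big(-\exp(r^{-p}+A(1+|y|^2))\big),\qquad y\in\R^d,\ 0<r\le1,
\]
guarantees well-posedness when $p<2$, and fails to guarantee it when $p\ge2$ and $d\ge2$.

\subsection{Main contributions}

\begin{itemize}
\item Section \ref{sec:est} gives two estimates that take the place of Lipschitz bounds on the velocity. One is a lower bound on the energy dissipation, valid at each length scale after a waiting time. The other is an anti-concentration bound for the posterior distribution.
\item Theorem \ref{thm:main} proves well-posedness on $[0,1]$ for every seed, with a continuous flow map, under an integral condition on the mass of balls. It covers all four classes of \cite{gif}, as well as discontinuous, heavy-tailed and singular targets. Theorem \ref{thm:sharp} gives a counterexample whenever the integral diverges.
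\item Theorem \ref{thm:reverse} proves well-posedness of the time-reversed flow from every point, under an integral condition on doubling constants. Theorem \ref{thm:sharp-reverse} gives a counterexample whenever that condition fails.
\item Section \ref{sec:app} deduces pointwise auto-encoding and cycle consistency, and stability in the source distribution.
\end{itemize}
Proofs are in the appendices.

\section{Preliminaries}

\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for open balls, and $\gamma_d$ and $\varphi$ for the standard Gaussian measure and density. The target is a probability measure $\nu$ on $\R^d$ with support $K$. The random vectors $\sY\sim\nu$ and $\sZ\sim\gamma_d$ are independent. Let $d_K(x)$ be the distance from $x$ to $K$, let $\Gamma(x)$ be the set of points of $K$ nearest to $x$, and put
\[
G(x):=\operatorname{dist}\big(x,\conv\Gamma(x)\big).
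\]
The ratio $G/d_K$ is the norm of the generalized gradient of $d_K$ in the sense of \cite{ccl}. Positive constants $c,C$ may change from line to line and may depend on $d$ and on the data in the assumptions.

\subsection{Assumptions}

\begin{definition}\label{def:gauge}
A \emph{mass gauge} is a nonincreasing function $h:(0,1]\to\R$ with $h(r)\ge\log(e/r)$. A measure $\nu_0$ \emph{has gauge $h$} if, for some $A\ge0$,
\begin{equation}\label{eq:mass}
\nu_0(B(y,r))\ge\exp\big(-\exp(h(r)+A(1+|y|^2))\big),\qquad y\in\supp\nu_0,\ 0<r\le1 .
\end{equation}
\end{definition}

The first of our two integral conditions is
\begin{equation}\label{eq:int-h}
\int_0^1\sqrt{h(r)}\dd r<\infty .
\end{equation}
Adding $\log(e/r)$ to $h$ does not affect \eqref{eq:int-h}, so the lower bound on $h$ in the definition is only a normalization.

\begin{definition}
A \emph{doubling gauge} is a nonincreasing function $N:(0,\infty)\to[e,\infty)$ with $\sup_r N(r/2)/N(r)<\infty$. The measure $\nu$ is \emph{$N$-doubling on an open set $O$} if for every compact $Q\subset O$ there is $C_Q\ge1$ such that
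\[
\nu(B(x,2r))\le C_Q\,N(r)\,\nu(B(x,r)),\qquad x\in Q,\ r>0 .
\]
\end{definition}

When $O\subset K$, only small radii matter in this definition. The second integral condition is
\begin{equation}\label{eq:int-N}
\int_0^1\frac{\mathrm{d}r}{rN(r)}=\infty .
\end{equation}

\begin{assumption}\label{as:moment}
The measure $\nu$ has a finite first moment.
\end{assumption}

Assumption \ref{as:moment} is in force throughout. Its role is to make the velocity well defined at time $0$.

\begin{assumption}\label{as:mass}
There is a mass gauge $h$ satisfying \eqref{eq:int-h} for which one of the following holds.
\begin{itemize}
\item[(i)] $\nu=e^{-V}\nu_0$, where $V:\R^d\to[0,\infty]$ is convex and lower semicontinuous, $K=\supp\nu_0=\overline{\{V<\infty\}}$, the measure $\nu_0$ has gauge $h$, and $\int e^{-A|y|^2}\dd\nu_0<\infty$ for some $A\ge0$.
\item[(ii)] $\nu$ has gauge $h$, and $G\ge\alpha\,d_K$ on $\R^d$ for some $\alpha\in(0,1]$.
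\item[(iii)] $\nu$ has gauge $h$, the set $K$ is compact and subanalytic, and $h(r)=O(r^{-p})$ for every $p>0$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:doubling}
The measure $\nu$ is $N$-doubling on an open set $O$, for a doubling gauge satisfying \eqref{eq:int-N}.
\end{assumption}

\textbf{Earlier classes of targets.} Scenario (i) contains every density $e^{-U+f}$ such that $U-\kappa|\cdot|^2/2$ is convex for some $\kappa\in\R$ and $f$ is measurable with $|f(y)|\le C(1+|y|^2)$. Here $U$ may take the value $+\infty$. To see this, let $V$ be the lower semicontinuous hull of $U-\kappa|\cdot|^2/2$ minus an affine minorant. The logarithm of the density of $\nu_0$ then grows at most quadratically on $K$. By convexity, $K\cap B(y,r)$ has volume at least $c(r/(1+|y|))^d$ for $y\in K$ and $r\le1$. Hence $h(r)=\log(e/r)$ works. All four classes of \cite{gif} are semi-log-concave, so they are of this form with $f=0$. The weakly log-concave targets of \cite{steph} are also of this form.

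\textbf{Rough and singular targets.} Scenario (ii) allows closed convex sets of any dimension, graphs of Lipschitz functions $\R^{d-1}\to\R$, and compact sets that are star-shaped with respect to a ball. In each case there is $\alpha>0$ such that every $x\notin K$ admits a unit vector $n$ with $\langle x-y,n\rangle\ge\alpha|x-y|$ for all $y\in\Gamma(x)$. Scenario (iii) allows finite sets, polyhedra and compact analytic submanifolds. Assumption \ref{as:doubling} holds with constant $N$ wherever $\nu$ has a density that is locally bounded above and away from zero. It also allows singular doubling measures, and doubling constants of order $\log(1/r)$.

\subsection{A gradient inequality}

The function
\[
\phi(x):=\tfrac12|x|^2-\tfrac12d_K(x)^2=\max_{y\in K}\big(\langle x,y\rangle-\tfrac12|y|^2\big)
\]
is convex, with $\partial\phi(x)=\conv\Gamma(x)$. So $G(x)$ is the least norm of a subgradient of $-d_K^2/2$ at $x$. The following result is used only in scenario (iii).

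\begin{lemma}[{\cite[Theorem 3.1]{bdl}}]\label{lm:loj}
Let $f:\R^d\to\R$ be continuous and subanalytic, and let $m_f(x)$ be the least norm of a limiting subgradient of $f$ at $x$. If $m_f(x_0)=0$, there are $\theta\in[0,1)$ and $C$ such that $|f-f(x_0)|^\theta\le C\,m_f$ near $x_0$, with the convention $0^0=0$.
\end{lemma}

\section{Gaussian interpolation flows}

We use the schedules of \cite{gif}. Thus $a,b\in C^2([0,1))$ and $a^2,b\in C^1([0,1])$; $a$ is nonincreasing and $b$ is nondecreasing; both are positive on $(0,1)$; and $a_0>0$, $b_0\ge0$, $a_1=0$, $b_1=1$. The source is $\mu=\Law(a_0\sZ+b_0\sY)$, and the velocity is
\[
v(t,x)=\E[\dot a_t\sZ+\dot b_t\sY\mid a_t\sZ+b_t\sY=x],\qquad 0\le t<1 .
\]
The GIF and its time reversal are given by the initial value problems
\begin{align}
\tfrac{\mathrm d}{\mathrm dt}X_t(z)&=v(t,X_t(z)),& X_0(z)&=z,\label{eq:ivp}\\
\tfrac{\mathrm d}{\mathrm dt}X^*_t(y)&=-v(1-t,X^*_t(y)),& X^*_0(y)&=y.\label{eq:ivp-rev}
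\end{align}
For rough targets $v(1,\cdot)$ need not exist. A \emph{solution on $[0,1]$} is a curve that is continuous on $[0,1]$ and satisfies the ODE for $t<1$ in \eqref{eq:ivp}, or for $t>0$ in \eqref{eq:ivp-rev}. Every classical solution is a solution in this sense.

A change of variables removes the schedule. Throughout the paper $s\in\R$ and $\sigma=e^{-s}$. Define
\[
u(s,x):=-\sigma^2\log\int e^{-|x-y|^2/2\sigma^2}\dd\nu(y),\qquad
\pi_{s,x}(\mathrm dy):=e^{(u(s,x)-|x-y|^2/2)/\sigma^2}\nu(\mathrm dy).
\]
The probability measure $\pi_{s,x}$ is the posterior law of $\sY$ given $\sY+\sigma\sZ=x$. Let $m(s,x)$ be its mean. A \emph{trajectory} is a solution of
\begin{equation}\label{eq:grad}
\dot x(s)=m(s,x(s))-x(s)=-\nabla_xu(s,x(s)).
\end{equation}
The next proposition is essentially known \cite{wan}. We include a proof because we use a slightly more precise form.

\begin{proposition}\label{prop:open}
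For every $z\in\R^d$, problem \eqref{eq:ivp} has a unique solution on $[0,1)$. There is a trajectory $x(\cdot\,;z)$, defined on $\R$, such that
\[
X_t(z)=b_t\,x\big(\log(b_t/a_t);z\big),\qquad 0<t<1 .
\]
For each $s$, the map $z\mapsto x(s;z)$ is a $C^1$ diffeomorphism of $\R^d$ that pushes $\mu$ to $\Law(\sY+\sigma\sZ)$. If $e^s\ge b_0/a_0$, then
\begin{equation}\label{eq:expand}
|z-z'|\le a_0\,\sigma^{-1}|x(s;z)-x(s;z')| .
\end{equation}
\end{proposition}

Consequently, \eqref{eq:ivp} is solvable on $[0,1]$ exactly when $x(s;z)$ converges as $s\to\infty$. Solutions of \eqref{eq:ivp-rev} correspond to trajectories that converge to $y$.

\section{Estimates for the velocity field}\label{sec:est}

Put $\rho:=\sqrt{2u}$, which is a smoothed distance to $K$, and define the dissipation
\[
D(s,x):=\rho(s,x)^2-\Tr\Cov(\pi_{s,x}).
\]

\begin{lemma}\label{lm:energy}
\begin{itemize}
\item[(a)] We have $d_K\le\rho$, $\nabla_x^2u\preceq \mathrm I_d$ and $|\nabla_xu|^2\le\E_{\pi_{s,x}}|\sY-x|^2\le\rho^2$. In particular $\rho$ is $1$-Lipschitz in $x$.
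\item[(b)] Along every trajectory, $-\frac{\mathrm d}{\mathrm ds}\frac12\rho(s,x(s))^2=D(s,x(s))\ge|\dot x(s)|^2$.
\item[(c)] Let $\delta=(\rho(s,x)^2-d_K(x)^2)^{1/2}$. There is a point $x^*$ with $|x^*-x|\le\delta$ and $G(x^*)\le|\nabla_xu(s,x)|+2\delta$.
\end{itemize}
\end{lemma}

\begin{proposition}[Dissipation after a waiting time]\label{prop:steep}
Suppose Assumption \ref{as:mass}-(i) or (ii) holds. There is $C_0\ge1$ with the following property. Let $R\ge1$ and $0<r\le1$, and set
\[
T_R(r):=C_0\Big(R^2+h\Big(\frac r{C_0R}\Big)\Big).
\]
If $s\ge T_R(r)$, $|x|+\rho(s,x)\le R$ and $\rho(s,x)\ge r$, then $D(s,x)\ge\rho(s,x)^2/C_0^2$.
\end{proposition}

This explains the square root in \eqref{eq:int-h}. While $\rho$ is comparable to $r$, a trajectory can spend energy of order $r^2$. It may do so slowly for a time of order $h(r)$, and in that way travel a distance of order $r\sqrt{h(r)}$. Condition \eqref{eq:int-h} says that these distances are summable over dyadic scales.

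Uniqueness for the reversed flow requires that trajectories do not merge. For this we bound the spread of the posterior from below.

\begin{proposition}[Posterior bounds]\label{prop:post}
Let $N$ be a doubling gauge, and suppose that $\nu(B(q,2r))\le N(r)\nu(B(q,r))$ for all $q$ in a set $Q$ and all $r>0$.
\begin{itemize}
\item[(a)] If $x\in Q$, then $|m(s,x)-x|\le9\sigma\log N(\sigma)$.
\item[(b)] If $B(x,10\sigma\log N(\sigma))\subset Q$, then for every unit vector $n$ and every $l\in\R$,
\[
\pi_{s,x}\big(|\langle n,\sY\rangle-l|>\sigma/10\big)\ge c_d/N(\sigma),
\]
where $c_d>0$ depends only on $d$.
\end{itemize}
\end{proposition}

The bound in (b) has the first power of $N$ and no logarithmic loss. This is what makes \eqref{eq:int-N} sufficient.

\section{Well-posedness and continuous flow maps}

\begin{theorem}[Well-posedness]\label{thm:main}
Suppose Assumptions \ref{as:moment} and \ref{as:mass}-(i) or (ii) hold. Then for every $z\in\R^d$, problem \eqref{eq:ivp} has a unique solution on $[0,1]$, and this solution is absolutely continuous. The map $(t,z)\mapsto X_t(z)$ is continuous on $[0,1]\times\R^d$, the map $X_1$ takes values in $K$, and
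\[
{X_t}_\#\mu=\Law(a_t\sZ+b_t\sY),\qquad 0\le t\le1 .
\]
Moreover, there are $C,\eta_0>0$ such that every trajectory satisfies
\begin{equation}\label{eq:length}
\int_{s_0}^\infty|\dot x(s)|\dd s\le C\,(1+|x(s_0)|)\int_0^{\rho(s_0,x(s_0))}\sqrt{h(r)}\dd r
\end{equation}
whenever $s_0\ge0$ and $\rho(s_0,x(s_0))\le\eta_0$.
\end{theorem}

Continuity of $X_1$ requires some condition on $K$, since it forces $K$ to be connected. Under scenario (iii) there is no topological restriction, and every seed still has an output.

\begin{theorem}[Subanalytic supports]\label{thm:tame}
Suppose Assumption \ref{as:mass}-(iii) holds. Then for every $z\in\R^d$, problem \eqref{eq:ivp} has a unique solution on $[0,1]$. It is absolutely continuous, and ${X_1}_\#\mu=\nu$.
\end{theorem}

\begin{theorem}[Sharpness of the mass condition]\label{thm:sharp}
Let $d\ge2$, and let $h$ be a mass gauge with $\int_0^1\sqrt h=\infty$. There is a probability measure $\nu$ with gauge $h$, full support, a $C^\infty$ density and finite moments of all orders, such that for every schedule there is a seed $z_*$ with the following properties.
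\begin{itemize}
\item[(a)] $X_t(z_*)$ has no limit as $t\uparrow1$, so \eqref{eq:ivp} has no solution on $[0,1]$.
\item[(b)] The limit $X_1$ exists almost everywhere, but no function equal to it almost everywhere is continuous at $z_*$.
\end{itemize}
\end{theorem}

The result for the reversed flow is local and does not use Assumption \ref{as:mass}.

\begin{theorem}[Time-reversed flow]\label{thm:reverse}
Suppose Assumptions \ref{as:moment} and \ref{as:doubling} hold. Then for every $y\in O$, problem \eqref{eq:ivp-rev} has a unique solution on $[0,1]$, and this solution is absolutely continuous. The map $X_1^*$ is a homeomorphism of $O$ onto an open set, and $z=X_1^*(y)$ is the only seed for which $X_t(z)\to y$ as $t\uparrow1$.
\end{theorem}

\begin{theorem}[Sharpness of the doubling condition]\label{thm:sharp-reverse}
Let $d\ge2$, and let $N$ be a doubling gauge for which \eqref{eq:int-N} fails. There is an absolutely continuous probability measure $\nu$ that is $N$-doubling on $\R^d$, satisfies the hypotheses of Theorem \ref{thm:main}, and for which \eqref{eq:ivp-rev} has a continuum of solutions starting at $y=0$.
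\end{theorem}

These theorems combine into two exact criteria.

\begin{corollary}\label{cor:iff}
Let $d\ge2$, and consider targets with full support and a finite first moment.
\begin{itemize}
\item[(a)] Given a mass gauge $h$, problem \eqref{eq:ivp} is uniquely solvable on $[0,1]$ for every seed and every target with gauge $h$ if and only if \eqref{eq:int-h} holds.
\item[(b)] Given a doubling gauge $N$, problem \eqref{eq:ivp-rev} is uniquely solvable on $[0,1]$ for every starting point and every target that is $N$-doubling on $\R^d$ if and only if \eqref{eq:int-N} holds.
\end{itemize}
\end{corollary}

\section{Applications to generative modeling}\label{sec:app}

In \cite{gif}, well-posedness is used to explain the auto-encoding and cycle consistency observed by Su et al.\ \cite{su}. By Theorems \ref{thm:main} and \ref{thm:reverse}, these identities hold at every point for a much larger class of targets.

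\begin{corollary}[Auto-encoding and cycle consistency]
Under Assumptions \ref{as:moment} and \ref{as:doubling}, $X_1(X_1^*(y))=y$ for every $y\in O$. If also $O=\R^d$ and Assumption \ref{as:mass}-(i) holds, then $X_1$ is a homeomorphism of $\R^d$ with inverse $X_1^*$. For two such targets, with terminal maps $X_{1,1}$ and $X_{2,1}$, the composition $X_{1,1}\circ X_{2,1}^*\circ X_{2,1}\circ X_{1,1}^*$ is the identity of $\R^d$.
\end{corollary}

The joint continuity in Theorem \ref{thm:main} also controls early stopping and changes of the source. The following statement includes singular sources, such as a fixed seed or an interpolation path in latent space.

\begin{corollary}[Stability in the source distribution]
Under the hypotheses of Theorem \ref{thm:main}, $X_t\to X_1$ uniformly on compact sets as $t\uparrow1$. If $t_n\to1$ and probability measures $\mu_n$ converge weakly to a probability measure $\mu'$, then ${X_{t_n}}_\#\mu_n\to{X_1}_\#\mu'$ weakly.
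\end{corollary}

\section{Related work}

With a Gaussian source, the map $X_1$ is the heat flow map of Kim and Milman \cite{km}. Its Lipschitz theory was developed in \cite{ms,fms,gif,brigati,steph}, among other works. Those results give a stronger conclusion than continuity, under much stronger hypotheses. Cont \cite{cont} studies regular Lagrangian flows, which are defined almost everywhere, under Sobolev or bounded variation assumptions on the score.

Wan et al.\ \cite{wan} prove well-posedness on $[0,1)$ under a second moment assumption. They prove terminal convergence for almost every seed when the support has positive reach and balls have polynomial mass. Almost everywhere convergence also follows from the finiteness of the kinetic energy; see \cite[Appendix A]{pierret}. We use an exponential form of that argument for Theorem \ref{thm:sharp}(b). For empirical measures, Biccari et al.\ \cite{biccari}, building on work of Liu and Zuazua, show that every trajectory converges. Theorem \ref{thm:tame} extends this to subanalytic supports by a perturbed form of the classical {\L}ojasiewicz argument.

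The description of the velocity as the gradient of a smoothed squared distance is not new; see \cite{py,cai,biccari}. Lemma \ref{lm:energy}(c) is a version of the stability of critical points of distance-like functions due to Chazal, Cohen-Steiner, Lieutier and M\'erigot \cite{ccl,ccm}. The summation over scales behind \eqref{eq:length} resembles Dudley's chaining \cite{dudley}. Condition \eqref{eq:int-N} has the form of Lehto's condition for degenerate Beltrami equations \cite{lehto}. To our knowledge, neither integral criterion was known for these flows, in either direction.

\section{Conclusions and discussion}

Pointwise well-posedness of a GIF does not depend on smoothness of the target. It follows from a lower bound on the mass of balls in the forward direction, and from a bound on doubling constants in the backward direction. Corollary \ref{cor:iff} identifies exactly which bounds suffice.

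The criteria are necessary for classes of targets, and an individual target may violate them and still have a well-posed flow. We do not claim that the tail term in \eqref{eq:mass} or the conditions on the support are optimal. We also prove no Lipschitz bound for $X_1$. None can hold in this generality, because Theorem \ref{thm:main} covers heavy-tailed targets, which are not Lipschitz images of a Gaussian.

\appendix

\section{Proofs of Lemma \ref{lm:energy} and Proposition \ref{prop:open}}

\begin{proof}[Proof of Lemma \ref{lm:energy}]
Write $\pi=\pi_{s,x}$. The bound $d_K\le\rho$ is clear from the definition of $u$. The definition of $\pi$ gives
\begin{equation}\label{eq:gibbs}
u=\tfrac12\E_\pi|\sY-x|^2+\sigma^2\KL(\pi\,|\,\nu).
\end{equation}
Differentiation under the integral gives
\[
\nabla_xu=x-m,\qquad \nabla^2_xu=\mathrm I_d-\sigma^{-2}\Cov(\pi),\qquad \partial_su=-2\sigma^2\KL(\pi\,|\,\nu).
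\]
Part (a) follows because relative entropy is nonnegative. Along a trajectory, $-\frac{\mathrm d}{\mathrm ds}u=|x-m|^2+2\sigma^2\KL(\pi\,|\,\nu)$. This equals $D$ by \eqref{eq:gibbs}, which proves (b).

For (c), let $g=\nabla_xu(s,x)$ and $\Phi(x')=\frac12d_K(x')^2-\langle g,x'-x\rangle-|x'-x|^2$. By (a), $\Phi(x')\le u(s,x)-\frac12|x'-x|^2$. So $\Phi$ has a maximizer $x^*$, and $\Phi(x^*)\ge\Phi(x)$ gives $|x^*-x|\le\delta$. The optimality condition for the convex function $-\Phi$ is
\[
x^*-g-2(x^*-x)\in\partial\phi(x^*)=\conv\Gamma(x^*).
\]
Hence $G(x^*)\le|g|+2\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:open}]
For $\lambda\ge0$ and $\xi\in\R^d$ put
\[
P(\lambda,\xi)=\int\varphi(\xi-\lambda y)\dd\nu(y),\qquad
M(\lambda,\xi)=\frac1{P(\lambda,\xi)}\int y\,\varphi(\xi-\lambda y)\dd\nu(y).
\]
By Assumption \ref{as:moment}, $P$ is positive and $C^1$, the functions $M$ and $\nabla_\xi M$ are continuous, and $\partial_\lambda P+\nabla_\xi\cdot(PM)=0$. So the ODE $\xi'(\lambda)=M(\lambda,\xi(\lambda))$ has unique local solutions.

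For $\lambda=e^s$, the substitution $x(s)=\xi(\lambda)/\lambda$ turns this ODE into \eqref{eq:grad}. Since $|\nabla_xu(s,x)|\le\rho(s,0)+|x|$, solutions extend to all $\lambda\in(0,\infty)$. For $\lambda>0$ the matrix $\nabla_\xi M$ is $\lambda$ times a covariance matrix. Hence the distance between two solutions is nondecreasing in $\lambda$. Comparison with a solution started at $\lambda=0$ shows that every solution stays bounded as $\lambda\downarrow0$, and so extends to $\lambda=0$. The flow maps between any two values of $\lambda$ are therefore $C^1$ diffeomorphisms. By Liouville's formula they transport the densities $P(\lambda,\cdot)$.

Finally let $\lambda_t=b_t/a_t$. Then $v(t,x)=(\dot a_t/a_t)x+a_t\dot\lambda_tM(\lambda_t,x/a_t)$, which is continuous and locally Lipschitz in $x$ on $[0,1)\times\R^d$. The unique solution of \eqref{eq:ivp} is $X_t(z)=a_t\xi(\lambda_t)$, where $\xi(\lambda_0)=z/a_0$. All the assertions follow, and \eqref{eq:expand} is the monotonicity of distances.
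\end{proof}

\section{Proofs of the estimates for the velocity field}

\begin{proof}[Proof of Proposition \ref{prop:steep}]
Assume $|x|+\rho\le R$ and $s\ge C_1(R^2+h(r/(C_1R)))$, with $C_1$ large. We show that $D\ge c\rho^2$ if $\rho\ge Cr$. The proposition then follows on replacing $r$ by $r/C$. Since $h(r)\ge\log(e/r)$, for any given constant $C'\ge1$ we can choose $C_1$ so that
\begin{equation}\label{eq:small}
\sigma^2\exp\big(h(r/(C'R))+C'R^2\big)\le r^2/2 .
\end{equation}

\emph{Scenario (i).} Let $y$ minimize $\frac12|x-\cdot|^2+\sigma^2V$, and let $u_*$ be the minimum. By strong convexity,
\[
\tfrac12|x-y'|^2+\sigma^2V(y')\ge u_*+\tfrac12|y'-y|^2\qquad\text{for all }y'.
\]
Write $\pi=\pi_{s,x}$. By Lemma \ref{lm:energy}(a), $\E_\pi|\sY|^2\le R^2$. The relative entropy of $\pi$ with respect to the normalization of $e^{-A|\cdot|^2}\nu_0$ is nonnegative, so $\KL(\pi\,|\,\nu)\ge\E_\pi V(\sY)-CR^2$. Thus \eqref{eq:gibbs} gives
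\begin{equation}\label{eq:lower}
u\ge u_*+\tfrac12\Tr\Cov(\pi)-C\sigma^2R^2 .
\end{equation}
In particular $|x-y|^2\le2u_*\le\rho^2+2C\sigma^2R^2$. By \eqref{eq:small}, $|x-y|\le\rho+2r$ and $|y|\le3R$.

Fix a point $p$ in the relative interior of $\{V<\infty\}$, and fix $\varepsilon\in(0,1]$ such that $V\le C$ on the intersection of $B(p,\varepsilon)$ with the affine hull of $K$. Put $\theta=r/(1+|y-p|)$ and $y_\theta=(1-\theta)y+\theta p\in K$. Every $y'\in K\cap B(y_\theta,\theta\varepsilon)$ has the form $(1-\theta)y+\theta p'$ with $p'$ in that intersection. Hence $|y'-y|\le r$ and $V(y')\le V(y)+C$. Also $\theta\varepsilon\ge r/(CR)$ and $|y_\theta|\le CR$. Restricting the integral that defines $u$ to this ball and using \eqref{eq:mass}, we get
\[
u\le\tfrac12(|x-y|+r)^2+\sigma^2V(y)+\sigma^2\exp\big(h(r/(CR))+CR^2\big).
\]
Together with \eqref{eq:lower} and \eqref{eq:small}, this yields
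\[
\Tr\Cov(\pi)\le2r|x-y|+3r^2\le2r\rho+7r^2 .
\]
If $\rho\ge10r$, then $D\ge\rho^2/2$.

\emph{Scenario (ii).} Take $y\in\Gamma(x)$, so that $|y|\le R$. Restricting the integral that defines $u$ to $B(y,r)$ and using \eqref{eq:mass} and \eqref{eq:small}, we get $\rho^2\le(d_K(x)+r)^2+r^2$. So $\rho\le d_K(x)+2r$, and the number $\delta$ of Lemma \ref{lm:energy}(c) satisfies
\begin{equation}\label{eq:delta}
\delta^2\le4r\rho .
\end{equation}
The point $x^*$ of that lemma has $d_K(x^*)\ge d_K(x)-\delta\ge\rho-2\delta$. Therefore
\[
|\nabla_xu|\ge G(x^*)-2\delta\ge\alpha\rho-4\delta .
\]
If $\rho\ge256r/\alpha^2$, then $\delta\le\alpha\rho/8$ and $D\ge|\nabla_xu|^2\ge\alpha^2\rho^2/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:post}]
Write $N=N(\sigma)$ and $\pi=\pi_{s,x}$.

(a) Iterating the doubling inequality gives, for $i\ge0$,
\[
\pi\big(2^i\sigma\le|\sY-x|<2^{i+1}\sigma\big)\le e^{1/2}N^{i+1}e^{-4^i/2}.
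\]
Let $j\ge2$ be the least integer with $2^j\ge4\log N$. Then $2^j\le8\log N$, and $N^{i+1}\le e^{4^i/4}$ for $i\ge j$. Since $e^{1/2}\sum_{i\ge2}2^{i+1}e^{-4^i/4}<1$, we obtain
\[
\E_\pi|\sY-x|\le9\sigma\log N,\qquad \pi\big(B(x,8\sigma\log N)\big)\ge3/4 .
\]

(b) Let $S=\{y:|\langle n,y\rangle-l|\le\sigma/10\}$. We may assume $\pi(S)\ge1/2$. Then $S'=S\cap B(x,8\sigma\log N)$ has $\pi(S')\ge1/4$.

Fix $y\in S'$. We find a nearby ball outside $S$ on which the Gaussian weight is not much smaller than it is near $y$. Write $x-y=|x-y|n_0$ with $|n_0|=1$, and choose $n_1\in\{n,-n\}$ with $\langle n_0,n_1\rangle\ge0$. Set
\[
q(y)=y+\frac{7\sigma}4\,\frac{n_0+n_1}{|n_0+n_1|}\in Q .
\]
Every $y''\in B(q(y),\sigma)$ satisfies
\[
|y''-y|<\tfrac{11}4\sigma,\qquad \langle y''-y,n_i\rangle\ge\Big(\frac7{4\sqrt2}-1\Big)\sigma>\frac\sigma5\quad(i=0,1).
\]
In particular $y''\notin S$. For $y'\in B(y,\sigma/10)$ we have $\langle n_0,y''-y'\rangle>0$, and so
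\[
|y''-x|^2-|y'-x|^2=|y''-y|^2-|y'-y|^2-2|x-y|\langle n_0,y''-y'\rangle\le8\sigma^2 .
\]
Since $B(y,\sigma/10)\subset B(q(y),2\sigma)$, a single use of the doubling inequality gives
\[
\pi\big(B(q(y),\sigma)\big)\ge e^{-4}N^{-1}\pi\big(B(y,\sigma/10)\big).
\]
Sum this over a maximal $(\sigma/10)$-separated subset of $S'$. The balls on the right cover $S'$. By a volume count, each point lies in at most $60^d$ of the balls on the left. Hence $\pi(S^c)\ge e^{-4}60^{-d}/(4N)$.
\end{proof}

\section{Proofs of well-posedness}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $x(s)$ be a trajectory. By Lemma \ref{lm:energy}(b), $\rho(s):=\rho(s,x(s))$ is nonincreasing and $\int_0^\infty|\dot x|^2<\infty$. Put $\omega(\eta)=\int_0^\eta\sqrt h$. Then $\omega(\eta)\ge\eta$, and $h(r)\le\omega(1)^2/r^2$ because $h$ is monotone.

\emph{Step 1: $\rho(s)\to0$.} For $s\ge s_0\ge0$ we have $|x(s)-x(s_0)|^2\le s\int_{s_0}^\infty|\dot x|^2$. Hence $R(s):=1+|x(s)|+\rho(s)=o(\sqrt s)$. Suppose that $\rho(s)\ge r$ for all $s$, with $r\in(0,1]$. Then $T_{R(s)}(r)\le CR(s)^2/r^2=o(s)$. Proposition \ref{prop:steep} gives $D\ge r^2/C_0^2$ for all large $s$. This contradicts Lemma \ref{lm:energy}(b).

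\emph{Step 2: the length bound.} Let $s_0\ge0$ and $\eta=\rho(s_0)\le1$, and put $R=2|x(s_0)|+2$. Consider an interval $[s_0,s_1]$ on which $|x(s)|\le R-1$. For $k\ge1$ let
\[
r_k=2^{-k}\eta,\qquad I_k=\{s\in[s_0,s_1]:r_k<\rho(s)\le2r_k\}.
\]
Outside the intervals $I_k$ we have $\rho=0$, and hence $\dot x=0$. Lemma \ref{lm:energy}(b) gives $\int_{I_k}|\dot x|^2\le2r_k^2$. By the Cauchy--Schwarz inequality,
\[
\int_{I_k\cap[0,T_R(r_k)]}|\dot x|\dd s\le r_k\sqrt{2T_R(r_k)} .
\]
On the rest of $I_k$, Proposition \ref{prop:steep} gives $|\dot x|\le\sqrt D\le C_0D/\rho=-C_0\dot\rho$. Summing over $k$ and using that $T_R$ is nonincreasing, we get
\[
\int_{s_0}^{s_1}|\dot x|\dd s\le C_0\eta+3\int_0^\eta\sqrt{T_R(r)}\dd r
\le CR\eta+CR\,\omega\Big(\frac{\eta}{C_0R}\Big)\le C_2R\,\omega(\eta).
\]
Choose $\eta_0\in(0,1]$ with $C_2\omega(\eta_0)\le1/4$. If $\eta\le\eta_0$, the bound shows that $|x(s)|\le3R/4-1$ on $[s_0,s_1]$. So the trajectory never reaches the sphere of radius $R-1$, and we may let $s_1\to\infty$. This proves \eqref{eq:length}.

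\emph{Step 3: conclusion.} Let $Q$ be a compact set of seeds. The continuous functions $z\mapsto\rho(s,x(s;z))$ decrease to $0$, and the convergence is uniform on $Q$ by Dini's theorem. Applying \eqref{eq:length} at one large time shows that the trajectories from $Q$ are uniformly bounded afterwards. Applying it at later times shows that their remaining lengths tend to $0$ uniformly. So $x(s;\cdot)$ converges locally uniformly, and the limit lies in $K$ because $d_K\le\rho$.

By Proposition \ref{prop:open}, $X$ extends continuously to $[0,1]\times\R^d$. Each curve $t\mapsto X_t(z)$ is $C^1$ on $[0,1)$ and has finite length, so it is absolutely continuous. Uniqueness and the marginals for $t<1$ come from Proposition \ref{prop:open}. Letting $t\uparrow1$ gives ${X_1}_\#\mu=\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tame}]
As above, it suffices to show that each trajectory has finite length on $[0,\infty)$. It is bounded there, because $m(s,x)\in\conv K$. The energy $E(s)=u(s,x(s))$ decreases to a limit $E_\infty$.

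Let $\delta(s)$ and $x^*(s)$ be given by Lemma \ref{lm:energy}(c). The proof of \eqref{eq:delta} used only the mass bound. So $\delta(s)^2\le Cr$ whenever $s\ge Ch(r/C)$, and therefore $\delta(s)=O(s^{-n})$ for every $n$. Also $|E(s)-\frac12d_K(x^*(s))^2|\le C\delta(s)$.

Apply Lemma \ref{lm:loj} to the subanalytic function $-d_K^2/2$ at the points of the compact level set $\{d_K^2/2=E_\infty\}$ where $G=0$. Near the other points of this set, $G$ is bounded away from zero by lower semicontinuity. By compactness there is $\theta\in(1/2,1)$ such that $|d_K^2/2-E_\infty|^\theta\le CG$ in a neighborhood of the level set. For large $s$ this neighborhood contains $x^*(s)$, so
\[
(E-E_\infty)^{2\theta}\le C\big(|\dot x|^2+\delta^{2\theta}\big).
\]
Choose $n$ with $2\theta n\ge n+1$, and let $F=E-E_\infty+s^{-n}>0$. For large $s$,
\[
-\dot F\ge|\dot x|^2+ns^{-n-1}\ge cF^{2\theta}.
\]
Hence $|\dot x|\le(-\dot F)^{1/2}\le-C\dot FF^{-\theta}$. The right side is integrable at infinity because $\theta<1$.
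\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reverse}]
Fix a closed ball $Q=\overline{B(p,3\delta)}\subset O$, and replace $N$ by $C_QN$. Since $N(r/2)\le CN(r)$, we have $\log N(\sigma')\le\log N(\sigma)+C(1+\log(\sigma/\sigma'))$ for $\sigma'\le\sigma$. Therefore
\[
\varepsilon(s):=9\int_0^{\sigma}\log N(r)\dd r\le C\sigma\log N(\sigma)\to0\qquad(s\to\infty).
\]
Fix $s_0$ with $\varepsilon(s_0)<\delta$. By Proposition \ref{prop:post}(a), a trajectory that visits $B(p,\delta)$ at some time in $[s_0,\infty)$ stays in $B(p,2\delta)$ on all of $[s_0,\infty)$. Its length after any time $s\ge s_0$ is at most $\varepsilon(s)$. Thus a trajectory converges to $y\in B(p,\delta)$ if and only if
\begin{equation}\label{eq:funnel}
|x(s)-y|\le\varepsilon(s)\qquad\text{for all }s\ge s_0 .
\end{equation}

\emph{Existence.} Let $x_j$ be the trajectory with $x_j(j)=y$. It satisfies the bound in \eqref{eq:funnel} on $[s_0,j]$. Along a subsequence $x_j(s_0)$ converges, and the trajectory through the limit satisfies \eqref{eq:funnel}.

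\emph{Uniqueness.} Suppose that distinct trajectories $x$ and $\tilde x$ converge to $y$. Put $w=|x-\tilde x|/\sigma$. By \eqref{eq:funnel},
\begin{equation}\label{eq:w}
0<w(s)\le C\log N(\sigma).
\end{equation}
At a given time $s$, let $n$ be the direction of $x-\tilde x$ and let $\bar x$ be the midpoint. Let $\zeta,\zeta'$ be independent copies of $\langle n,\sY-\bar x\rangle/\sigma$ under $\pi_{s,\bar x}$, and set $\psi(\tau)=\log\E e^{\tau\zeta}$. The posterior at $\bar x+\tau\sigma n$ is $\pi_{s,\bar x}$ tilted by $e^{\tau\zeta}$. By \eqref{eq:grad} and the convexity of $\psi$,
\begin{align*}
\dot w=\frac{\langle n,m(s,x)-m(s,\tilde x)\rangle}\sigma
&=\psi'(w/2)-\psi'(-w/2)\\
&\ge\frac2w\big(\psi(w/2)+\psi(-w/2)\big)
=\frac2w\log\E\cosh\frac{w(\zeta-\zeta')}2 .
\end{align*}
For large $s$, Proposition \ref{prop:post}(b) applies at $\bar x$. It shows that $|\zeta-\zeta'|>1/10$ with probability at least $c_d/N(\sigma)$. Since $\cosh\tau\ge1+\tau^4/24$, and $w^4/N(\sigma)$ is bounded by \eqref{eq:w},
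\[
\dot w\ge\frac2w\log\Big(1+\frac{cw^4}{N(\sigma)}\Big)\ge\frac{c'w^3}{N(\sigma)} .
\]
So $\frac{\mathrm d}{\mathrm ds}w^{-2}\le-2c'/N(e^{-s})$ for large $s$. By \eqref{eq:int-N}, $w^{-2}$ eventually becomes negative, which is impossible.

\emph{Continuity.} Let $y_j\to y$ in $B(p,\delta)$, and let $x_j$ now be the trajectory converging to $y_j$. The points $x_j(s_0)$ are bounded. The trajectory through any of their limit points satisfies \eqref{eq:funnel} for $y$, so by uniqueness they converge to the corresponding point for $y$. By Proposition \ref{prop:open}, $X_1^*$ is continuous on $O$. It is injective because a trajectory has at most one limit. Invariance of domain completes the proof.
\end{proof}

\section{Proofs of the sharpness results}

Write $y=(y_1,y')\in\R\times\R^{d-1}$, and let $e_1$ be the first coordinate vector. Both measures below are invariant under $y'\mapsto-y'$, so the axis $\R e_1$ is invariant under \eqref{eq:grad}.

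\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We surround the axis by ever thinner hyperboloids of rapidly decreasing mass. Each in turn dominates the posterior and pulls the trajectory along the axis toward its waist.

\emph{Step 1: parameters.} For $k\ge2$ set
\[
r_k=8^{-k},\quad s_k=\tfrac12h(r_{k-2}),\quad \bar s_k=s_k+3k,\quad L_k=(s_{k+1}-\bar s_k)_+,\quad \varepsilon_k=2^{-k}\exp(-e^{2s_k}).
\]
Since $\int_0^1\sqrt h=\infty$, we have $\sum r_k\sqrt{s_k}=\infty$. Since $\sqrt{s_k}\le\sqrt{s_2}+\sum_{j<k}(\sqrt{L_j}+\sqrt{3j})$, it follows that $\sum r_k\sqrt{L_k}=\infty$. If $L_k\ge1+16k^4$, put
\[
\kappa_k=\frac1{L_k-1},\qquad \ell_k=\min\Big\{1,\frac{r_k}{4\sqrt{\kappa_k}}\Big\}.
\]
Otherwise put $\kappa_k=\ell_k=0$. Indices of the second kind contribute a finite amount to $\sum r_k\sqrt{L_k}$, so $\sum\ell_k=\infty$. For all $k$,
\begin{equation}\label{eq:kappa}
\kappa_k\le1,\qquad \sqrt{\kappa_k}\,(\ell_k+k^2r_k)\le r_k/2 .
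\end{equation}

Define $p_2=0$, $c_k=p_k\pm\ell_k$ and $p_{k+1}=p_k\pm(1-e^{-1})\ell_k$. We use the sign $+$ until $p_k\ge1$, then the sign $-$ until $p_k\le-1$, and so on. Because $\sum\ell_k=\infty$, the sign changes infinitely often. Also $|p_k|\le2$ and $|c_k|\le3$. Let $J_k=[\bar s_k,\bar s_k+L_k]$. By the choice of $\kappa_k$, the solution of
\begin{equation}\label{eq:ideal}
\dot{\hat x}=-\frac{\kappa_k}{1+\kappa_k}(\hat x-c_k),\qquad \hat x(\bar s_k)=p_k,
\end{equation}
moves from $p_k$ to $p_{k+1}$ during $J_k$, and $L_k\kappa_k/(1+\kappa_k)\le1$.

\emph{Step 2: the measure.} Take independent random variables $\sZ_1\sim\gamma_1$, $\Theta$ uniform on the unit sphere of $\R^{d-1}$, and $W$ with a smooth density supported in $[1,2]$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. Put
\[
\nu_k=\Law\Big(\sZ_1,\ \Theta\sqrt{r_k^2W+\kappa_k(\sZ_1-c_k)^2}\Big),\qquad \beta_k=\chi(|y'|/r_k)\,\gamma_d .
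\]
The measure $\sum_{k\ge2}\varepsilon_k(\nu_k+\beta_k)$ has mass at most $1$. Let $\nu$ be its normalization. It has full support and moments of all orders.

If $f_W$ is the density of $W$, then the density of $\nu_k$ is a dimensional constant times
\[
e^{-y_1^2/2}\,|y'|^{3-d}\,r_k^{-2}f_W\big(r_k^{-2}(|y'|^2-\kappa_k(y_1-c_k)^2)\big).
\]
On compact sets, the derivatives of any fixed order of the densities of $\nu_k$ and $\beta_k$ grow at most like a power of $1/r_k$. Since $\varepsilon_k\le\exp(-1/r_{k-2})$, the density of $\nu$ is $C^\infty$.

Given $r\in(0,1]$, choose $k$ with $r_{k-1}<r\le r_{k-2}$. Any ball $B(y,r)$ contains a ball of radius $r/4$ whose distance from the axis is at least $r/2>3r_k$. Therefore
\[
\nu(B(y,r))\ge c\,\varepsilon_kr^de^{-(1+|y|)^2/2}\ge c\,r^{d+1}\exp(-e^{h(r)})\,e^{-(1+|y|)^2/2}.
\]
So $\nu$ has gauge $h$.

\emph{Step 3: the velocity on the axis.} Identify $xe_1$ with $x\in\R$, and let $|x|\le4$. Since $\beta_k(B(xe_1,5r_k))\ge cr_k^d$,
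\begin{equation}\label{eq:slow}
|\dot x|^2\le\rho(s,x)^2\le25r_k^2+2e^{-2s}(e^{2s_k}+Ck)\le Cr_k^2\qquad\text{for }s\ge\bar s_k .
\end{equation}
The velocity is the average of the velocities of the components, weighted by their posterior probabilities. For each component the posterior law of $y_1$ is Gaussian. The velocities of $\nu_j$ and $\beta_j$ are therefore
\[
-\frac{\kappa_j(x-c_j)+\sigma^2x}{1+\kappa_j+\sigma^2}\qquad\text{and}\qquad-\frac{\sigma^2x}{1+\sigma^2},
\]
and these are bounded uniformly in $j$.

Suppose now that $L_k>0$, $s\in J_k$ and $\sqrt{\kappa_k}|x-c_k|\le r_k/2$. We compare the integrals of $e^{-|xe_1-y|^2/2\sigma^2}$ against the weighted components.
\begin{itemize}
\item The measure $\varepsilon_k\nu_k$ contributes at least $c\,\varepsilon_kr_k\exp(-\frac32r_k^2e^{2s})$, as one sees from the event $|\sZ_1-x|\le r_k/4$.
\item The measures $\nu_j$ with $j<k$ and $\beta_j$ with $j\le k$ live on $\{|y'|\ge2r_k\}$. Together they contribute at most $\exp(-2r_k^2e^{2s})$.
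\item The weighted components with $j>k$ have total mass at most $\exp(-e^{2s_{k+1}})$. This is at most $\exp(-2r_k^2e^{2s})$, because $s\le s_{k+1}$.
\end{itemize}
We have $r_k^2e^{2s}\ge6^ke^{2s_k}e^{2(s-\bar s_k)}$. So the components other than $\nu_k$ have total posterior probability at most $C16^k\exp(-r_k^2e^{2s}/4)$. It follows that
\begin{equation}\label{eq:error}
\Big|\dot x+\frac{\kappa_k}{1+\kappa_k}(x-c_k)\Big|\le\mathcal E_k(s):=Ce^{-2s}+C16^k\exp(-r_k^2e^{2s}/4),\qquad \int_{J_k}\mathcal E_k\le Cr_k .
\end{equation}

\emph{Step 4: an oscillating trajectory.} We claim that, for all $k$ at least some $k_0$, trajectories on the axis satisfy
\begin{equation}\label{eq:back}
|x(\bar s_{k+1})-p_{k+1}|\le(k+1)^2r_{k+1}\quad\Longrightarrow\quad|x(\bar s_k)-p_k|\le k^2r_k .
\end{equation}
Follow the trajectory backward from time $\bar s_{k+1}$. The interval $[\bar s_k+L_k,\bar s_{k+1}]$ has length at most $3k+3$. By \eqref{eq:slow}, for large $k$ the trajectory stays in $[-4,4]$ on this interval, and
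\[
|x(\bar s_k+L_k)-p_{k+1}|\le\tfrac18(k+1)^2r_k+Ckr_k .
\]
On $J_k$, compare $x$ with the solution $\hat x$ of \eqref{eq:ideal}. As long as $|x-\hat x|\le k^2r_k$, estimate \eqref{eq:error} applies by \eqref{eq:kappa}. Duhamel's formula, used backward in time, then gives
\[
|x-\hat x|\le e\big(\tfrac18(k+1)^2r_k+Ckr_k\big)<k^2r_k
\]
for large $k$, because $e/8<1$. By continuity the bound holds on all of $J_k$. This proves \eqref{eq:back}.

Let $x_j$ be the trajectory with $x_j(\bar s_j)=p_j$. By \eqref{eq:back}, $|x_j(\bar s_k)-p_k|\le k^2r_k$ for $k_0\le k\le j$. A subsequential limit is a trajectory $x_*$ with $|x_*(\bar s_k)-p_k|\le k^2r_k$ for all $k\ge k_0$. Hence $\limsup x_*\ge1$ and $\liminf x_*\le-1$. Its seed $z_*$ satisfies (a).

\emph{Step 5: discontinuity.} Draw the seed from $\mu$, and let $\Lambda_s=\int_s^\infty|\dot x|$. We have $|m(s,x)-x|/\sigma=|\E[\sZ\mid\sY+\sigma\sZ=x]|$. Also $\Lambda_s/\sigma$ is the average of $e^{s'}|\dot x(s')|$ with respect to the probability measure $e^{s-s'}\mathrm ds'$ on $[s,\infty)$. Two applications of Jensen's inequality give
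\[
\E\exp(\Lambda_s^2/4\sigma^2)\le\E\exp(|\sZ|^2/4)=2^{d/2}.
\]
So $X_1$ exists almost everywhere, and $\mu(\Lambda_s>1/4)\le2^{d/2}e^{-1/(64\sigma^2)}$.

Fix $\eta>0$ and take $s=\bar s_k$. The density of $x(s)$ is $(2\pi\sigma^2)^{-d/2}e^{-\rho^2/2\sigma^2}$, and $\rho$ is $1$-Lipschitz. By \eqref{eq:slow}, the event $x(s)\in B(x_*(s)e_1,\eta\sigma)$ has probability at least $c\eta^d\exp(-(Cr_k+\eta\sigma)^2/2\sigma^2)$. For large $k$ this exceeds $\mu(\Lambda_s>1/4)$. By \eqref{eq:expand}, the seeds in this event lie in $B(z_*,a_0\eta)$. Choose large $k$ with $p_k\ge1$, and then large $k$ with $p_k\le-1$. We find two subsets of $B(z_*,a_0\eta)$ of positive measure on which the first coordinate of $X_1$ is at least $1/2$ and at most $-1/2$, respectively. Since $\eta$ is arbitrary, (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp-reverse}]
The function $g(y_1)=1/(|y_1|N(|y_1|))$ is integrable near $0$. Let $\nu$ have density proportional to $e^{-|y|^2/2}f(y)$, where
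\[
f(y)=g(y_1)+|y'|^{-2}\,\mathbf 1\{|y_1|\le|y'|^2\}.
\]
The integral of $e^{-y_1^2/2}f$ along each line parallel to $e_1$ is bounded by a constant. So $\nu$ is well defined, and it has full support and moments of all orders.

\emph{Doubling and mass.} Let $x$ range over a compact set, and let $r\le1$. If $|x_1|\ge4r$, then on $B(x,2r)$ we have $|x_1|/2\le|y_1|\le2|x_1|$ and
\[
\frac1{|y_1|N(r)}\le f(y)\le\frac2{|y_1|}.
\]
This gives the doubling inequality. If $|x_1|<4r$, then $\nu(B(x,2r))\le Cr^{d-1}$. Moreover $B(x,r)$ contains a ball of radius $r/4$ on which $r/2\le|y_1|\le5r$. Hence $\nu(B(x,r))\ge cr^{d-1}/N(r/2)$, and the doubling inequality holds again. So $\nu$ is $N$-doubling on $\R^d$.

For arbitrary $x$ and $r\le1$, the same choice of a smaller ball gives
\[
\nu(B(x,r))\ge \frac{c\,r^de^{-(1+|x|)^2/2}}{(1+|x|)N(r/2)} .
\]
A doubling gauge grows at most like a power of $1/r$. So $\nu$ has gauge $\log(e/r)$, and Theorem \ref{thm:main} applies with $V=0$.

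\emph{Merging.} For $s\ge0$, let $\zeta=\sY_1/\sigma$ with $\sY\sim\pi_{s,0}$, and put $k(s)=\E[\zeta^2e^{|\zeta|}]$. The second term of $f$ shows that $\int e^{-|y|^2/2\sigma^2}\dd\nu\ge c\sigma^{d-1}$. Let $F(\tau)=\tau^2e^{|\tau|-\tau^2/2}\le2\tau^2$. Treating the two terms of $f$ separately, we get
\[
k(s)\le C\int_\R F(y_1/\sigma)\,g(y_1)e^{-y_1^2/2}\dd y_1+C\sigma^{1-d}\int_{\R^{d-1}}\frac{|y'|^4}{\sigma^2}e^{-|y'|^2/2\sigma^2}\dd y' .
\]
The last term equals $C\sigma^2$. For $y_1\ne0$ we have $\int_\R F(y_1e^s)\dd s=\int_0^\infty F(\tau)\tau^{-1}\dd\tau<\infty$. Hence $\int_0^\infty k(s)\dd s<\infty$.

Write a trajectory on the axis as $x(s)=\sigma w(s)e_1$. The law of $\zeta$ is symmetric, so
\[
\dot w=\frac{\E[\zeta\sinh(w\zeta)]}{\E\cosh(w\zeta)}\in[0,k(s)w]\qquad\text{when }0\le w\le1 .
\]
If $0\le w(0)<\exp(-\int_0^\infty k)$, Gr\"onwall's inequality gives $0\le w(s)<1$ for all $s\ge0$. All these trajectories converge to $0$, and they give distinct solutions of \eqref{eq:ivp-rev}.
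\end{proof}

\end{document}
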